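# A short proof of norm bounds for the polynomial complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wu, Luo and Zeng recently bounded the norm of every solution of a polynomial complementarity problem (PCP) whose leading tensor is an $R_0$-tensor. We give a short, self-contained proof of their bound. A rescaled nonzero solution of the PCP solves a tensor complementarity problem, and this reduces the four estimates of the original proof to one chain of inequalities. Under the same $R_0$ assumption, the chain also gives the best constant that can replace their constant $\pi(\mathcal A_1)$. We add short proofs of their lower bound for nonzero solutions when $\mathbf q\in\mathbb R^n_{++}$, and of the fact that, among all tensor tuples defining the same map, the partially symmetric one optimizes both bounds.

**Keywords:** polynomial complementarity problem; tensor complementarity problem; $R_0$-tensor; norm bounds

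**Mathematics Subject Classification:** 90C33

## 1. Introduction

Given a real tensor $\mathcal A$ of order $m\ge2$ and dimension $n$, and a vector $\mathbf p\in\mathbb R^n$, the tensor complementarity problem TCP$(\mathcal A,\mathbf p)$ asks for $\mathbf x\in\mathbb R^n$ with

$$\mathbf x\ge\mathbf 0,\qquad \mathcal A\mathbf x^{m-1}+\mathbf p\ge\mathbf 0,\qquad \mathbf x^\top(\mathcal A\mathbf x^{m-1}+\mathbf p)=0.$$

Allowing terms of lower degree leads to the polynomial complementarity problem of Gowda [1]. Its data are a vector $\mathbf q\in\mathbb R^n$ and a tuple $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$, where $\mathcal A_h$ has order $m-h+1$ and dimension $n$. The problem PCP$(\Theta,\mathbf q)$ reads

$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0. \tag{1.1}$$

Mathias and Pang [2] obtained bounds for linear complementarity problems with a P-matrix in terms of a minimum over the unit sphere. Song and Yu [3] used such a constant for strictly semi-positive tensors. Xu and Huang [4] showed that a related constant $\pi(\mathcal A)$ is positive for every $R_0$-tensor.

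For the PCP with a leading $R_0$-tensor, Gowda [1, Proposition 2.1] proved by normalization that the solution set is bounded. Xu, Ni and Zhang [5] gave an explicit bound in terms of $\pi(\mathcal A_1)$. He, Wu, Luo and Zeng [6, Theorem 4.1] sharpened it by summing positive and negative coefficients separately. This is the main theorem that we reprove.

The only earlier proof of it known to us is the one in [6]. That proof separates solutions of norm at least one from those of norm less than one. In each case, it estimates the feasibility condition and the complementarity condition separately. This raises the question: *can a single estimate do the work of all four?*

It can, if the lower-order terms are frozen at the solution before anything is estimated. The normalized solution then solves a TCP, and it suffices to bound the constant vector of that TCP. This is Gowda's normalization, applied to one solution instead of an unbounded sequence.

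Section 2 contains notation and one elementary lemma. Section 3 treats the lower bound of [6]. Section 4, which does not depend on Section 3, proves the main theorem and then finds the best constant. Section 5 deals with partial symmetry, and Section 6 concludes. No proof below relies on a cited result.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, applied componentwise to vectors. Let $\mathbb R^n_{++}$ be the set of positive vectors, and put $S=\{\mathbf u\ge\mathbf 0:\|\mathbf u\|_\infty=1\}$. As usual,

$$(\mathcal A_h\mathbf x^{m-h})_i=\sum_{i_2,\dots,i_{m-h+1}=1}^n a_{ii_2\dots i_{m-h+1}}x_{i_2}\cdots x_{i_{m-h+1}}.$$

Each tensor entry is regarded as the coefficient of its own term, so like terms are not collected. Every solution of (1.1) satisfies $x_iF_i(\mathbf x)=0$ for all $i$, since these products are nonnegative and sum to zero.

**Definition 2.1.** A tensor $\mathcal A$ is an *$R_0$-tensor* if $\mathbf 0$ is the only solution of TCP$(\mathcal A,\mathbf 0)$.

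The next lemma is the termwise estimate familiar from the bounds of Lagrange and Cauchy for roots of polynomials. The same estimate occurs within the computations of [6].

**Lemma 2.1.** *Let $g$ be a finite sum of monomials with real coefficients. Suppose that the positive coefficients sum to at most $c$ and belong to monomials whose degrees lie in $[\alpha,\beta]$. If $\mathbf x\ge\mathbf 0$ and $r=\|\mathbf x\|_\infty>0$, then*

$$g(\mathbf x)\le c\max\{r^\alpha,r^\beta\}.$$

*Proof.* A monomial of degree $k$ takes a value in $[0,r^k]$ at $\mathbf x$, and $r^k$ is monotone in $k$. Discard the terms with nonpositive coefficients and sum the rest. □

## 3. Lower bound for nonzero solutions with $\mathbf q\in\mathbb R^n_{++}$

Put

$$N_i=\sum_{h=1}^{m-1}\sum_{i_2,\dots,i_{m-h+1}=1}^n(-a_{ii_2\dots i_{m-h+1}})_+ .$$

If $N_i>0$, let $\underline M_i$ and $\overline M_i$ be the least and greatest $h$ for which $\mathcal A_h$ has a negative entry with first index $i$.

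**Theorem 3.1** ([6, Theorem 3.1]). *If $\mathbf q\in\mathbb R^n_{++}$, then every nonzero solution $\mathbf x$ of PCP$(\Theta,\mathbf q)$ satisfies*

$$\|\mathbf x\|_\infty\ge\omega_1(\Theta):=\min_{i:\,N_i>0}\ \min_{h\in\{\underline M_i,\overline M_i\}}\left(\frac{\min_j q_j}{N_i}\right)^{\frac1{m-h}}. \tag{3.1}$$

*Proof.* Let $r=\|\mathbf x\|_\infty$ and choose $i$ with $x_i>0$. Then $F_i(\mathbf x)=0<q_i$, which forces $N_i>0$. By Lemma 2.1,

$$q_i=-\sum_{h=1}^{m-1}(\mathcal A_h\mathbf x^{m-h})_i\le N_i\max\{r^{m-\overline M_i},r^{m-\underline M_i}\}.$$

Hence $r\ge(q_i/N_i)^{1/(m-h)}$ for some $h\in\{\underline M_i,\overline M_i\}$. □

**Remark 3.1.** The proof shows that $\min_jq_j$ can be replaced by $q_i$ in (3.1).

## 4. Upper bound for solutions with a leading $R_0$-tensor

We first recall the three quantities in the bound. The first is

$$\pi(\mathcal A_1)=\min_{\mathbf u\in S}\ \max\Big\{\max_{i\in[n]}u_i(\mathcal A_1\mathbf u^{m-1})_i,\ \|(-\mathcal A_1\mathbf u^{m-1})_+\|_\infty\Big\}.$$

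The minimum exists because $S$ is compact. The second is $\iota=\iota(\Theta)$, the least $h\ge2$ for which $\mathcal A_h$ is nonzero, with $\iota=m$ if there is no such $h$. The third is

$$C=\max_{i\in[n],\ \sigma=\pm1}\Big\{\sum_{h=2}^{m-1}\sum_{i_2,\dots,i_{m-h+1}=1}^n(\sigma a_{ii_2\dots i_{m-h+1}})_++(\sigma q_i)_+\Big\}.$$

The last two describe the lower-order part $G(\mathbf x)=\sum_{h=2}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q$ of $F$. In each of the polynomials $\pm G_i$, the nonzero terms have degrees in $[0,m-\iota]$, and the positive coefficients sum to at most $C$.

**Theorem 4.1** ([6, Theorem 4.1]). *Let $\mathcal A_1$ be an $R_0$-tensor and $\mathbf q\in\mathbb R^n$. Then $\pi(\mathcal A_1)>0$, and every solution $\mathbf x$ of PCP$(\Theta,\mathbf q)$ satisfies*

$$\|\mathbf x\|_\infty\le\kappa_2(\Theta):=\max_{d\in\{\iota,m\}}\left(\frac{C}{\pi(\mathcal A_1)}\right)^{\frac1{d-1}}. \tag{4.1}$$

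*Proof.* If $\pi(\mathcal A_1)\le0$, a minimizer $\mathbf u\in S$ satisfies $\mathcal A_1\mathbf u^{m-1}\ge\mathbf 0$ and $\mathbf u^\top\mathcal A_1\mathbf u^{m-1}\le0$. It is then a nonzero solution of TCP$(\mathcal A_1,\mathbf 0)$, which is impossible.

We may assume $r=\|\mathbf x\|_\infty>0$. Put $\mathbf u=\mathbf x/r\in S$ and $\mathbf p=r^{1-m}G(\mathbf x)$. Since $\mathcal A_1\mathbf u^{m-1}+\mathbf p=r^{1-m}F(\mathbf x)$, the vector $\mathbf u$ solves TCP$(\mathcal A_1,\mathbf p)$. Thus $-\mathcal A_1\mathbf u^{m-1}\le\mathbf p$ and $u_i(\mathcal A_1\mathbf u^{m-1})_i=-u_ip_i\le|p_i|$ for all $i$. The definition of $\pi(\mathcal A_1)$, followed by Lemma 2.1 for $\pm G_i$, gives

$$\pi(\mathcal A_1)\ \le\ \|\mathbf p\|_\infty\ \le\ C\max\{r^{1-m},r^{1-\iota}\}. \tag{4.2}$$

Hence $r^{d-1}\le C/\pi(\mathcal A_1)$ for some $d\in\{\iota,m\}$. □

**Remark 4.1.** The bound (4.1) is exactly that of [6], whose two inner maxima correspond to $\sigma=1$ and $\sigma=-1$. Our convention on $\iota$ makes their assumption that some $\mathcal A_h$ with $h\ge2$ is nonzero unnecessary. The chain (4.2) replaces the estimates (4.2)–(4.5) of [6]. Replacing positive parts by absolute values in $C$ gives the weaker bound of [5, Theorem 4.1].

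**Remark 4.2.** To our recollection, the left inequality in (4.2) is essentially the TCP bound of Xu and Huang [4], and we claim no novelty for it. The simplification lies in using it with a vector $\mathbf p$ that depends on the solution. Positivity of $\pi(\mathcal A_1)$ is contained in [4, Theorem 8]. We quote the numbered results of [4, 5] from [6] and have not examined their original proofs.

The proof uses $\pi(\mathcal A_1)$ only as a lower bound for $\|\mathbf p\|_\infty$. The best such lower bound is

$$\delta(\mathcal A_1)=\min\{\|\mathbf p\|_\infty:\ \mathrm{TCP}(\mathcal A_1,\mathbf p)\text{ has a solution }\mathbf u\in S\}.$$

The admissible pairs $(\mathbf u,\mathbf p)$ form a closed set, which is nonempty because one may take $\mathbf p=-\mathcal A_1\mathbf u^{m-1}$. Since $S$ is compact, the minimum is attained.

**Corollary 4.1.** *Let $\mathcal A_1$ be an $R_0$-tensor. Then $\delta(\mathcal A_1)\ge\pi(\mathcal A_1)$, and (4.1) holds with $\delta(\mathcal A_1)$ in place of $\pi(\mathcal A_1)$. No larger constant makes (4.1) valid for all $\mathcal A_2,\dots,\mathcal A_{m-1}$ and $\mathbf q$, even if $\iota\in\{2,\dots,m\}$ is prescribed.*

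*Proof.* The left inequality in (4.2) holds for every admissible pair, so $\delta(\mathcal A_1)$ can be inserted between its two sides. This proves the first two claims.

For the last claim, take a minimizing pair $(\mathbf u,\mathbf p)$ and an index $t$ with $u_t=1$. Choose $G(\mathbf x)=x_t^{m-\iota}\mathbf p$, written with one term in each component. Since $\mathbf p\ne\mathbf 0$, these data have the prescribed $\iota$, and $C=\delta(\mathcal A_1)$. As $G(\mathbf u)=\mathbf p$, the vector $\mathbf u$ is a solution of the PCP of norm one. A larger constant would give a bound less than one. □

The two constants can differ by an arbitrarily large factor.

**Example 4.1.** Let $m=3$, $n=2$, $k\ge1$, and

$$\mathcal A_1\mathbf x^2=\big((x_1-kx_2)^2,\ x_2^2\big)^\top,\qquad \mathcal A_2\mathbf x=(-x_1,-x_1)^\top,\qquad\mathbf q=\mathbf 0.$$

Complementarity in TCP$(\mathcal A_1,\mathbf 0)$ forces $x_2=0$ and then $x_1=0$, so $\mathcal A_1$ is an $R_0$-tensor. Here $C=1$ and $\iota=2$. Testing $\mathbf u=(1,1/k)^\top$ gives $\pi(\mathcal A_1)\le k^{-3}$, so $\kappa_2(\Theta)\ge k^3$.

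Now let $\mathbf u\in S$ solve TCP$(\mathcal A_1,\mathbf p)$. If $u_2=1$, then $|p_2|=1$. Otherwise $\mathbf u=(1,s)^\top$, with $|p_1|=(1-ks)^2$ and $|p_2|\ge s^2$, so

$$1\le|1-ks|+ks\le(k+1)\|\mathbf p\|_\infty^{1/2}.$$

Thus $\delta(\mathcal A_1)\ge(k+1)^{-2}$, and Corollary 4.1 gives $\|\mathbf x\|_\infty\le(k+1)^2$. The solution $\mathbf x=((k+1)^2,\,k+1)^\top$ attains this bound.

## 5. Bounds for partially symmetric tensor tuples

Fix $F$, and let $S_F$ be the set of tuples that define $F$ in (1.1). For $\Theta\in S_F$, group together the entries that have the same first index and multiply the same monomial. Replace each entry by the average of its group. The resulting tuple $\widetilde\Theta\in S_F$ is *partially symmetric*, meaning that each tensor is symmetric in all indices but the first. It depends only on $F$, because the group sums are the collected coefficients of $F$. An empty minimum in (3.1) is read as $+\infty$.

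**Theorem 5.1** ([6, Theorems 5.1 and 5.2]). *If $\mathbf q\in\mathbb R^n_{++}$, then $\omega_1(\widetilde\Theta)=\max_{\Theta\in S_F}\omega_1(\Theta)$. If $\mathcal A_1$ is an $R_0$-tensor and $\mathbf q\in\mathbb R^n$, then $\kappa_2(\widetilde\Theta)=\min_{\Theta\in S_F}\kappa_2(\Theta)$.*

*Proof.* For fixed $K\ge0$, the number $K^{1/k}$ is monotone in $k>0$. So we may let $h$ range over all of $[\underline M_i,\overline M_i]$ in (3.1), and $d$ over all of $[\iota,m]$ in (4.1).

Averaging creates no negative entry in a group that had none, and it keeps zero tensors zero. The ranges of $(i,h)$ and of $d$ can therefore only shrink. Since $(\sum_j t_j)_+\le\sum_j(t_j)_+$, averaging increases neither $N_i$ nor $C$. It also preserves the map $\mathbf x\mapsto\mathcal A_1\mathbf x^{m-1}$, and hence $\pi(\mathcal A_1)$. Thus the minimum in (3.1) cannot decrease, and the maximum in (4.1) cannot increase. □

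## 6. Conclusion

When the leading tensor is an $R_0$-tensor, the upper bound of [6] follows from the single chain (4.2). Its left inequality uses only the TCP conditions for $\mathcal A_1$, and its right inequality uses only the sizes of the lower-order terms. Separating these two steps shortens the proof and identifies the best constant $\delta(\mathcal A_1)$. The same termwise estimate gives the lower bound for nonzero solutions when $\mathbf q\in\mathbb R^n_{++}$.
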